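# How Much of the Gap Can Small Groups Bridge? The Limits of Collaboration in Altruistic Congestion Games of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an altruistic congestion game, groups of up to $k$ agents jointly minimize the total congestion. The known bounds on the resulting $k$-strong price of anarchy allow arbitrary actions and depend on the number of agents $n$. We ask how far they can be improved when each action contains at most $r$ shared resources and latencies are polynomials of degree at most $d$ with nonnegative coefficients. We show that groups whose size is independent of $n$ bring the price of anarchy down to $r^d+\varepsilon$. We then construct games showing that the limit is exactly $2^d$ for $r=2$, and $(1-o(1))r^d$ for each fixed $r$ as $d\to\infty$. These lower bounds hold even against groups containing a sufficiently small constant fraction of the agents. For fixed $r\ge2$ and all $k\ge r^{2r(d+2)}$, the worst-case $k$-strong price of anarchy is $\Theta\big(r^d+(r+1)^d/\log k\big)$. Coming within a constant factor of the limit thus takes groups of size doubly exponential in $d$. Finally, replacing the per-resource cost in the agents' objective by any other fixed function of the load improves the limit by at most a factor depending only on $r$.

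## I. Introduction

When agents share congestible resources, giving all of them the system's objective does not make their decisions efficient. With quartic latencies, an equilibrium of fully altruistic agents can cost $391$ times the optimum [3]. The loss arises because agents move one at a time, so a natural remedy is to let them move in groups.

Ferguson, Paccagnan, Pradelski, and Marden [1] study this remedy. They allow any group of at most $k$ out of $n$ agents to deviate jointly, and they bound the resulting price of anarchy by linear programs. Their bounds run from the distributed guarantee at $k=1$ to optimality at $k=n$. In their worst-case construction, however, a single action contains factorially many resources. In many applications, an agent competes for only a few resources at a time, such as the links of a short route, and groups are small compared with the population.

This work asks how much of the gap between local and central decision-making can be closed in such systems. We say that a game has *width* at most $r$ if every action contains at most $r$ resources that other agents can also use.

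*Related Work -* For $k=1$, the price of anarchy under altruism is known for affine [4] and polynomial [3] latencies. So are the guarantees of optimal local tolls [3] and of optimal polynomial-time computable tolls [5]. For $k>1$, the programs of [1], and their counterparts for welfare maximization [2], place no restriction on the actions. Gałązka and Wdowicka [6] determine locality gaps of bounded-size reassignments for matchable semi-matchings, a width-one problem with identical servers and quadratic cost. We know of no earlier width-dependent bounds on the altruistic $k$-strong price of anarchy for $r\ge2$.

The closest analogue of our question is local search for set packing, where the set size determines the locality gap [7], [8]. There, Sviridenko and Ward [9] used a sparse random instance to defeat neighborhoods of linear size, and we adopt that idea. We also use the shifting technique [10], layered games with geometric weights [11], [12], and random lifts [13].

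We show that the limit of collaboration is about $r^d$ (Theorem 1), and we determine the group size needed to approach it (Theorem 2 and Corollary 1). We then show that redesigning the per-resource objective cannot change the base $r$ (Theorem 3).

## II. Preliminaries

Throughout, $r,d,k,T$ are positive integers and $q:=(1+1/r)^d$. Subscripts on asymptotic notation list the parameters on which the hidden constants depend.

### A. Collaborative Decision-Making

Each agent $i\in N=\{1,\dots,n\}$ selects an action $s_i$ from a finite set $S_i$. A joint action $s$ has system cost $C(s)\ge0$, and the agents minimize a common objective $\Phi$. As in [1], $s$ is a *$k$-strong equilibrium* if
$$\Phi(s)\le\Phi(s'_\Gamma,s_{-\Gamma})$$
for every group $\Gamma\subseteq N$ with $|\Gamma|\le k$ and every group action $s'_\Gamma$. The *inefficiency* of $s$ is $C(s)/\min_{s'}C(s')$, with $0/0=1$. Collaboration is *altruistic* when $\Phi=C$, which we assume unless stated otherwise.

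### B. Congestion Games

Actions are subsets of a finite resource set $\mathcal E$, and $|s|_e$ is the number of agents using $e$. Each latency $\ell_e$ is a polynomial of degree at most $d$ with nonnegative coefficients. With $c_e(x)=x\ell_e(x)$, the system cost is
$$C(s)=\sum_{e\in\mathcal E}c_e(|s|_e).$$

A resource is *private* if it appears in the actions of only one agent, and *shared* otherwise. Private resources model an agent's own operating costs. Let $\mathcal G_{r,d}$ be the class of games, with any number of agents, in which each action contains at most $r$ shared resources. Let $\mathrm{SPoA}_k(r,d)$ be the supremum of the inefficiency over all $k$-strong equilibria of games in $\mathcal G_{r,d}$. This quantity is nonincreasing in $k$, and we denote its limit by $\mathrm{SPoA}_\infty(r,d)$.

Our examples use latencies $\ell_e(x)=w_ex^d$, and we call $w_e$ the *weight* of $e$. In such games, any function $F:\{0,1,\dots\}\to\mathbb R$ defines an objective
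$$\Phi_F(s)=\sum_e w_eF(|s|_e).$$
Altruism corresponds to $F(x)=x^{d+1}$.

## III. Altruistic Collaboration

The first theorem locates the limit of collaboration.

**Theorem 1.**

*(i) If $T>q$ and $k\ge 2Tr^{T-1}$, then*
$$\mathrm{SPoA}_k(r,d)\le r^d\,\frac{T+q}{T-q}.$$

*(ii) Suppose that $r\ge2$ and $r^d>(r-1)^{d+2}$, and let*
$$\Lambda=r^d-(r-2)(r-1)^{d+1}.$$
*For every $\varepsilon>0$ there are $\delta>0$ and games in $\mathcal G_{r,d}$ with arbitrarily large $n$ that have a $\lfloor\delta n\rfloor$-strong equilibrium of inefficiency at least $\Lambda-\varepsilon$. With $(1-1/r)\Lambda$ in place of $\Lambda$, this holds even if each action has only $r$ resources in total.*

The hypothesis of (ii) holds for every $d$ when $r=2$. It also holds whenever $d\ge2r\ln r$. Therefore
$$\mathrm{SPoA}_\infty(2,d)=2^d\quad\text{for all }d,$$
$$\big(1-r^2e^{-d/r}\big)\,r^d\le \mathrm{SPoA}_\infty(r,d)\le r^d\quad\text{for }r\ge 2,\ d\ge2r\ln r.$$
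Groups of bounded size can thus come arbitrarily close to the centralized optimum at width one, but not at any larger width. For quartic latencies at width two, collaboration lowers the guarantee from $391$ to $16$ in the limit (see Remark 1).

The second theorem describes how slowly the limit is approached.

**Theorem 2.** *Let $r\ge2$.*

*(i) If $T\ge r(d+2)$ and $k\ge r^{2T}$, then*
$$\mathrm{SPoA}_k(r,d)\le 1+4r^{d+1}+\frac{4(r+1)^{d+1}}{T}.$$

*(ii) If $2rT\le q$ and $k\le r^{T-1}$, then*
$$\mathrm{SPoA}_k(r,d)\ge r^{d+1}+\frac{(r+1)^d}{2T}.$$

**Corollary 1.** *Fix $r\ge2$. For all $d$ and all $k\ge r^{2r(d+2)}$,*
$$\mathrm{SPoA}_k(r,d)=\Theta_r\!\left(r^d+\frac{(r+1)^d}{\log k}\right).$$
*For fixed $\lambda>1$, the least $k$ with $\mathrm{SPoA}_k(r,d)\le\lambda r^d$ satisfies $\log k=\Theta_{r,\lambda}\big((1+1/r)^d\big)$ as $d\to\infty$.*

*Proof.* The upper bound in the first claim is Theorem 2(i) with $T=\lfloor\frac12\log_rk\rfloor$. A lower bound of $\Omega_r(r^d)$ follows from Theorem 1(ii) for large $d$, and from $\mathrm{SPoA}_k\ge1$ for the finitely many other $d$. Now let $T=\lceil\log_rk\rceil+1$. If $2rT\le q$, Theorem 2(ii) supplies the second term. Otherwise $(r+1)^d/T<2r^{d+1}$, and the first term dominates.

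For the second claim, use Theorem 1(i) with $T=\lceil q(\lambda+1)/(\lambda-1)\rceil$ and Theorem 2(ii) with $T=\lfloor q/(2\max\{r,\lambda\})\rfloor$. ∎

The role of $r$ has a simple explanation. An agent entering a resource causes no extra congestion if its group also contains an agent leaving that resource. Each agent leaves up to $r$ shared resources and may be asked to make room on all of them. A resource therefore needs $r$ current users for each newcomer. Resources with fewer users produce the term $r^d$. Resources with exactly $r$ force a group to branch at every step, which produces the term $(r+1)^d/\log k$.

*Proof of Theorems 1 and 2:* We prove the two upper bounds first, and then derive both lower bounds from one construction.

For the upper bounds, fix a $k$-strong equilibrium $s$ and an optimum $o$. Let $U_e$ be the set of *incumbents* of $e$, who use it in $s$. Let $V_e$ be the set of *entrants*, who use it in $o$. An agent may be both. When $e$ is fixed, we write $u=|U_e|$, $v=|V_e|$, and $c=c_e$. Define
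$$\Delta_e(\Gamma)=c\big(u+|\Gamma\cap V_e|-|\Gamma\cap U_e|\big)-c(u).$$
The equilibrium condition gives
$$\sum_e\Delta_e(\Gamma)\ge0\qquad\text{whenever }|\Gamma|\le k.\tag{1}$$

Each $c$ is convex and nondecreasing, with $c(0)=0$ and $c(\lambda x)\le\lambda^{d+1}c(x)$ for $\lambda\ge1$. Hence, for $0<\alpha<1$,
$$c(u+v)\le\alpha\, c\!\left(\tfrac u\alpha\right)+(1-\alpha)\,c\!\left(\tfrac v{1-\alpha}\right)\le\alpha^{-d}c(u)+(1-\alpha)^{-d}c(v).\tag{2}$$
We also note that if $u<rv$, then
$$v-\lfloor u/r\rfloor=\lceil(rv-u)/r\rceil\le rv-u.\tag{3}$$

**Proof of the upper bound in Theorem 1:** We build a random partition of $N$ into small groups and sum (1) over its parts.

*Step 1: pairing entrants with incumbents.* Take a variable $x_{ie}\in[0,1]$ for each agent $i$ and shared resource $e\in s_i$, subject to
$$\sum_ex_{ie}\le1,\qquad \lfloor |U_e|/r\rfloor\le\sum_ix_{ie}\le\lceil |U_e|/r\rceil .$$
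These are integer degree constraints in a bipartite graph, so the polytope is integral. It contains the point $x\equiv1/r$. Writing this point as a convex combination of integer points gives a random assignment of each agent to at most one resource. The number $b_e$ of agents assigned to $e$ is $\lfloor u/r\rfloor$ or $\lceil u/r\rceil$, and it has mean $u/r$.

Let $a_e=\min\{b_e,v\}$. If $u\ge rv$, then $a_e=v$. If $u<rv$, then $a_e=b_e$. Pair $a_e$ distinct entrants of $e$ with $a_e$ distinct agents assigned to $e$, and draw an arc from each of these entrants to its partner. The resulting digraph on $N$, which may have loops, has in-degree at most $1$ and out-degree at most $r$.

*Step 2: cutting the digraph.* Each component is an out-tree or a directed cycle with out-trees attached. Measure depth from the root or from the cycle. Delete the non-cycle arcs whose head has depth in a uniformly random residue class modulo $T$. From each cycle of length $l$, delete $\lfloor l/T\rfloor$ arcs spaced $T$ apart, starting at a uniformly random position. Each arc is deleted with probability at most $1/T$.

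Let $\Gamma_1,\Gamma_2,\dots$ be the remaining components. Each spans at most $T$ depths. A component containing no cycle agent is an out-tree with at most $Tr^{T-1}$ agents. Any other component has fewer than $2T$ cycle agents. Each of these has at most $r-1$ children off the cycle, so it accounts for at most $r^{T-1}$ agents, including itself. In both cases $|\Gamma_j|\le k$. By (1),
$$C(s)\le\sum_eX_e,\qquad\text{where } X_e:=c(u)+\sum_j\Delta_e(\Gamma_j).\tag{4}$$

*Step 3: bounding one resource.* We claim that
$$\mathbb E X_e\le \frac{c(rv)}r+\frac{c(u+v)}T.\tag{5}$$
For a private resource, $X_e=c(v)\le c(rv)/r$. For a shared resource, put
$$\varphi(h)=c(u+v-h)+c(h)-c(u).$$
This function is convex and symmetric about $(u+v)/2$, so it is nonincreasing on $[0,\min\{u,v\}]$.

Let $z_j=|\Gamma_j\cap V_e|-|\Gamma_j\cap U_e|$, and let $g$ be the sum of the positive $z_j$. The negative $z_j$ have total absolute value $g+u-v\ge 0$. If $h$ of the arcs drawn for $e$ survive, then $g\le v-h$, because each surviving arc places an entrant and its own partner in the same part. Thus $h\le v-g\le\min\{u,v\}$. The maps $x\mapsto c(u\pm x)-c(u)$ are convex and vanish at $0$, so they are superadditive. It follows that
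$$X_e\le c(u)+[c(u+g)-c(u)]+[c(v-g)-c(u)]=\varphi(v-g)\le\varphi(h).$$

Conditional on Step 1, we have $0\le h\le a_e$ and $\mathbb Eh\ge(1-1/T)a_e$. Bounding $\varphi$ by its chord on $[0,a_e]$ gives
$$\mathbb EX_e\le\left(1-\tfrac1T\right)\mathbb E\varphi(a_e)+\tfrac1T\varphi(0).$$
Since $\varphi(0)\le c(u+v)$, it remains to show that $\mathbb E\varphi(a_e)\le c(rv)/r$.

If $u\ge rv$, then $\varphi(a_e)=c(v)\le c(rv)/r$. Suppose $u<rv$. By (3), $v-a_e$ lies in $[0,rv-u]$, and its mean is $(rv-u)/r$. Likewise, $a_e$ lies in $[0,u]$ and has mean $u/r$. Two more chord bounds give
$$\mathbb E\varphi(a_e)\le\frac{c(rv)-c(u)}r+\frac{c(u)}r=\frac{c(rv)}r.$$
This proves (5).

Finally, combine (4), (5), and (2) with $\alpha=r/(r+1)$ to obtain
$$C(s)\le r^dC(o)+\frac qT\big(C(s)+r^dC(o)\big).$$
Rearranging proves Theorem 1(i).

**Proof of the upper bound in Theorem 2:** Here we use overlapping groups, which lets us protect heavily loaded resources much better.

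*Step 1: pools.* For each shared resource, give its entrants pairwise disjoint *pools* of its incumbents, as follows.

- If $u<rv$, then $\lfloor u/r\rfloor$ entrants receive pools of size $r$, and the others receive none.
- If $u\ge rv$, then $\min\{v,u-rv\}$ entrants receive pools of size $r+1$, and the others receive pools of size $r$.

Each agent owns at most $r$ pools and belongs to at most $r$ pools.

*Step 2: growing groups.* For $h=0,\dots,2T-1$, let $x_h=\kappa(1+1/r)^{\min\{h-T,0\}}$, where $\kappa$ is chosen so that $\sum_hx_h=1$. Then $\kappa\le1/T$. Since $(1+1/r)^r\ge2$, we also have $x_0\le2^{-d-2}$.

A group starts from a root carrying a label in $\{0,\dots,2T-1\}$. Its members are processed in decreasing order of label. A member with label $h\ge1$ draws from each of its pools of size $r+1$. It draws from each of its pools of size $r$ with probability $x_{h-1}/x_h$. A draw selects a uniformly random member of the pool, who joins with label $h-1$ unless already in the group. All random choices are independent. The final group has at most $r^{2T}\le k$ agents.

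We combine the laws of these processes, with a nonnegative coefficient for each root and root label, into a finite measure $\nu$ satisfying
$$\nu(i\text{ has label }h)=x_h\qquad\text{for all }i,h.\tag{6}$$
The coefficients are chosen by downward induction on $h$, starting with coefficient $x_{2T-1}$ for every root with the top label. Suppose (6) holds for $h\ge1$. The mass with which $i$ is drawn from a given pool by an owner of label $h$ is either $x_{h-1}/r$ or $x_h/(r+1)\le x_{h-1}/r$. So draws give $i$ the label $h-1$ with total mass at most $x_{h-1}$. We make up the difference with the process rooted at $i$ with label $h-1$, which does not affect higher labels. By (6), every agent belongs to the group with mass $1$.

*Step 3: bounding one resource.* Fix a shared resource $e$. An entrant in $\Gamma$ *fails* if it makes no draw for $e$. Say that an entrant has type $0$, $1$, or $2$ according to whether it has no pool, a pool of size $r$, or a pool of size $r+1$. The respective masses of failure are
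$$1,\qquad x_0+\sum_{h\ge1}(x_h-x_{h-1})=\kappa,\qquad x_0.$$
Let $n_j$ be the number of entrants of type $j$. Let $g_j$ be the number of them that fail, and put $g=g_0+g_1+g_2$.

Let $y$ be $|\Gamma\cap U_e|$ minus the number of draws for $e$. The pools are disjoint, so $0\le y\le u$. There are at most $u/r$ pools, so $\int y\,d\nu\ge(1-1/r)u\ge u/2$. By convexity,
$$
\begin{aligned}
\Delta_e(\Gamma)&=c(u+g-y)-c(u)\\
&\le[c(u+g)-c(u)]+[c(u-y)-c(u)]\\
&\le\sum_{j:\,n_j>0}\frac{g_j}{n_j}\,c(u+n_0+\dots+n_j)-\frac yu\,c(u),
\end{aligned}
$$
where the last term is $0$ if $u=0$.

If $n_0>0$, then $u+n_0\le rv$ by (3). If $n_1>0$, then $u+n_0+n_1\le(r+1)v$ by Step 1. Integrating, and applying (2) with $\alpha=1/2$, we get
$$\int\Delta_e\,d\nu\le c(rv)+\frac{c((r+1)v)}T+\frac{c(u)+c(v)}4-\frac{c(u)}2.$$
This also holds for a private resource, where the left side equals $c(v)-c(u)$. Summing over $e$ and using (1) yields
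$$\tfrac14C(s)\le\left(r^{d+1}+\frac{(r+1)^{d+1}}T+\frac14\right)C(o),$$
which is Theorem 2(i).

**Construction for the lower bounds:** Fix loads $u_0,\dots,u_{L-1}\ge1$ and $u_L=0$. A *layered game* has agent layers $A_0,\dots,A_{L-1}$ and resource layers $R_0,\dots,R_L$. Resources in $R_t$ have weight $w_t\ge0$. Each agent $i\in A_t$ has two actions:

- $s_i$ consists of $r$ resources of $R_t$ and a private resource of weight $\pi_t\ge0$, which is omitted if $\pi_t=0$.
- $o_i$ consists of $r$ resources of $R_{t+1}$.

Each resource of $R_t$ lies in exactly $u_t$ of the actions $s_i$. If $t\ge1$, it lies in exactly one of the actions $o_i$. Consequently,
$$|R_{t+1}|=r|A_t|=u_t|R_t|.$$
The inefficiency of $s$ is at least $C(s)/C(o)$.

The *wiring* is the bipartite incidence graph between the agents and $\bigcup_tR_t$. A resource is *internal* to a group $\Gamma$ if $\Gamma$ contains its entrant and at least one of its incumbents. Let $I(\Gamma)$ be the set of internal resources.

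**Lemma 1.** *Fix $r$ and the loads.*

*(a) For each $\eta\in(0,1]$ there are $\delta>0$ and wirings with arbitrarily large $n$ in which $|I(\Gamma)|\le(1+\eta)|\Gamma|$ whenever $|\Gamma|\le\delta n$.*

*(b) For each $k$ there is a wiring with no cycle of length at most $2k$.*

*Proof.* To obtain one wiring, start with a block of $r$ resources in $R_0$. Give each block in $R_t$ its own $u_t$ incumbents, and give each of them a new block in $R_{t+1}$. Let this graph have $K$ vertices. A *lift* replaces each vertex by $M$ copies and each edge by a perfect matching between the copies of its ends. Every lift is again a wiring.

(a) Choose the matchings independently and uniformly. Suppose a group of size $a\le M/12$ violates the bound. Then it has at least $b=\lfloor(1+\eta)a\rfloor+1\le3a$ internal resources, each adjacent to two of its members. Any $2b$ specified edges are present with probability at most $(M-2b)^{-2b}\le(2/M)^{2b}$. The probability that such a group exists is therefore at most
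$$\binom{KM}a\binom{KM}b a^{2b}\Big(\frac2M\Big)^{2b}\le\Big(\frac{3KM}a\Big)^{a+b}\Big(\frac{2a}M\Big)^{2b}\le\Big[64(3K)^4\Big(\frac aM\Big)^{\eta}\Big]^a.$$
Choose $\delta'\in(0,1/12]$ so that the bracket is at most $1/3$ for $a\le\delta'M$. The sum over these $a$ is at most $1/2$. Since $n\le KM$, we may take $\delta=\delta'/K$.

(b) Index the copies by binary vectors with one coordinate per edge, and let each edge flip its own coordinate. A cycle in this lift projects to a non-backtracking closed walk that uses each edge an even number of times. The edges of such a walk contain a cycle, so this standard lift at least doubles the girth. Repeating it proves the claim. ∎

We state the equilibrium test for a general objective $\Phi_F$, since Section IV will need it. Let $f(x)=F(x)-F(x-1)$ and assume $f(1)>0$. Let $\mu(u)=\max_{1\le x\le u}f(x)$, with $\mu(0)=0$. Define
$$P_t=w_tf(u_t+1),\qquad Q_t=w_t\mu(u_t),\qquad \sigma_t=r(P_{t+1}-Q_t)-\pi_tf(1).$$
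Put $\gamma_t=P_t-Q_t$ for $0<t<L$, and $\gamma_0=\gamma_L=0$. We write $t(i)$ and $t(e)$ for the layers of an agent and a resource.

**Lemma 2.** *Every group $\Gamma$ in a layered game satisfies*
$$\Phi_F(o_\Gamma,s_{-\Gamma})-\Phi_F(s)\ge\sum_{i\in\Gamma}\sigma_{t(i)}-\sum_{e\in I(\Gamma)}\gamma_{t(e)}.\tag{7}$$
*If $\sigma_t>\max\{\gamma_t,\gamma_{t+1},0\}$ for all $t<L$, then there are $\delta>0$ and wirings with arbitrarily large $n$ in which $s$ is a $\lfloor\delta n\rfloor$-strong equilibrium for $\Phi_F$.*

*Proof.* Suppose $\Gamma$ contains $j$ incumbents of a resource $e\in R_t$. There are three cases for the change in the term of $e$.

- If $\Gamma$ contains no entrant of $e$, the change is at least $-jQ_t$.
- If $\Gamma$ contains the entrant and $j=0$, the change is $P_t$.
- If $e$ is internal, the change is at least $-(j-1)Q_t=P_t-jQ_t-\gamma_t$.

Summing these bounds and adding the private resources gives (7).

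For the second claim, let $\xi=\min_t\big(\sigma_t-\max\{\gamma_t,\gamma_{t+1},0\}\big)>0$. Apply Lemma 1(a) with an $\eta$ such that $\eta\max_t\gamma_t\le\xi$, and let $|\Gamma|\le\delta n$. Form a digraph $H(\Gamma)$ on $\Gamma$ with one arc per internal resource, directed from its entrant to one of its incumbents in $\Gamma$.

A set of arcs with endpoint set $X$ has at most $|I(X)|\le|X|+\eta|\Gamma|$ elements. By the deficiency form of Hall's theorem, all but at most $\eta|\Gamma|$ arcs can be matched to distinct endpoints. An arc matched to agent $i$ has $\gamma_{t(e)}\le\sigma_{t(i)}-\xi$. The unmatched arcs contribute at most $\xi|\Gamma|$ in total. Hence the right side of (7) is nonnegative. Each agent has only two actions, so this covers every deviation. ∎

Now specialize to altruism, where $f(x)=\mu(x)=m(x):=x^{d+1}-(x-1)^{d+1}$ for $x\ge1$. For an integer $u\ge1$ and a real $\theta\ge0$, let
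$$D=m(u+1)-m(u),\qquad B_\theta=m(u+1)-u\,m(u)-\theta uD/r.$$
When $B_\theta\ge0$, we use the following parameters for $t<L$:
$$u_t=u,\qquad w_t=u^{-t},\qquad \pi_t=ru^{-t-1}B_\theta,\qquad w_L=u^{-L}m(u+1).\tag{8}$$
Substitution gives $\sigma_t=\theta Du^{-t}$ for $t<L$, and $\gamma_t=Du^{-t}$ for $0<t<L$. Since $|R_t|=u^t|R_0|$,
$$\frac{C(s)}{C(o)}=\frac{L\,(u^{d+1}+B_\theta)}{L-1+m(u+1)}\longrightarrow u^{d+1}+B_\theta\quad\text{as }L\to\infty.\tag{9}$$

**Proof of the lower bound in Theorem 1:** Take $u=r-1$. Using $m(r-1)\le(r-1)^{d+1}$, we find
$$B_1=\frac{m(r)-(r-1)^2m(r-1)}r\ge r^d-\frac{1+(r-1)^2}{r}(r-1)^{d+1}\ge r^d-(r-1)^{d+2}.$$
Hence $B_1>0$ and $u^{d+1}+B_1\ge\Lambda$. For $\theta>1$ close to $1$ we still have $B_\theta>0$, and Lemma 2 applies to (8). Choosing $\theta$ close enough to $1$ and $L$ large enough in (9) proves the first claim.

For the second claim, keep $u=r-1$ and $\theta>1$ close to $1$. Set $\pi_t=0$ for all $t$, $u_0=1$, and $u_t=u$ for $0<t<L$. Define
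$$\beta=\frac{m(u)+\theta D/r}{m(u+1)},\qquad\text{so that}\qquad 1-u\beta=\frac{B_\theta}{m(u+1)}>0.$$
Use the weights $w_0=m(u+1)-\theta D/r$, $w_t=\beta^{t-1}$ for $0<t<L$, and $w_L=\beta^{L-1}m(u+1)$. Then $\sigma_0=\theta\gamma_1$, and $\sigma_t=\theta\gamma_t=\theta D\beta^{t-1}$ for $0<t<L$. Since $\beta<1$, Lemma 2 applies. As $L\to\infty$,
$$\frac{C(s)}{C(o)}\longrightarrow u^{d+1}+w_0(1-u\beta)\ge u^{d+1}+\Big(1-\frac\theta r\Big)B_\theta.$$
As $\theta\downarrow1$, the right side tends to at least $(1-1/r)\Lambda$.

**Proof of the lower bound in Theorem 2:** Use (8) with $u=r$ and $\theta=1-\frac{r-1}{rT}$. Since $q\ge2r$,
$$D\ge(r+1)^{d+1}-2r^{d+1}=r^d\big((r+1)q-2r\big)\ge r^{d+1}q.$$
Together with $m(r)\le r^{d+1}$ and $q\ge2rT$, this gives
$$B_\theta=(r-1)\Big(\frac D{rT}-m(r)\Big)\ge r^d\Big(\frac qT-r\Big)\ge\frac{(r+1)^d}{2T}.$$
By (9), it suffices to show that $s$ is a $k$-strong equilibrium under the wiring of Lemma 1(b).

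Let $|\Gamma|\le k$. The digraph $H(\Gamma)$ from the proof of Lemma 2 has out-degree at most $r$. By the girth condition, its underlying graph is a forest. Give agent $i$ the *value* $r^{-t(i)}$, and give each arc the value of its head. Let $Y$ be the total value of the agents in $\Gamma$. By (7), we must show that the arcs have total value at most $\theta Y$.

Keep one incoming arc at each agent that has any. The kept arcs partition $\Gamma$ into out-trees. If $Z$ is the total value of their roots, the kept arcs have total value $Y-Z$.

In each tree, every depth from $0$ to $T-2$ contributes at most the value of the root. All deeper agents together contribute at most $kr^{-(T-1)}\le1$ times the value of the root. Thus $Y\le TZ$.

After the trees are contracted, the discarded arcs form a forest. Each discarded arc can therefore be assigned to a distinct tree containing one of its ends. Its head is not a root, and its tail has $r$ times its value. So its value is at most $1/r$ times that of the root of either tree. The discarded arcs have total value at most $Z/r$, and all arcs together have value at most
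$$Y-\Big(1-\frac1r\Big)Z\le\theta Y.$$
This completes the proofs of Theorems 1 and 2. ∎

**Remark 1.** The games (8) also show that the improvement needs both collaboration and bounded width.

- For $k=1$ no resource is internal, so $\theta=0$ is admissible at every width. With $(d,u)=(1,1),(2,2),(4,3)$, the limit (9) equals $3$, $13$, and $391$. These are the exact values for unrestricted actions [3].
- With $d=u=1$, $r\ge2$, and $\theta\downarrow1$, we get $\mathrm{SPoA}_\infty(r,1)\ge3-2/r$. Without a bound on the width, no fixed $k$ improves the affine guarantee of $3$ uniformly in $n$.

## IV. Collaboration with a Designed Objective

The framework of [1] allows the common objective to differ from the system cost. For $k=1$ this freedom is valuable: optimal local tolls reduce the quartic guarantee from $391$ to about $55.5$ [3]. We show that it improves the limit of collaboration by at most a factor independent of $d$.

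**Theorem 3.** *Fix $r\ge2$, $d$, and any function $F:\{0,1,\dots\}\to\mathbb R$. There are $\delta>0$ and games with arbitrarily large $n$, latencies $w_ex^d$, and at most $r$ resources per action, in which $\Phi_F$ has a $\lfloor\delta n\rfloor$-strong equilibrium of inefficiency at least*
$$\frac{r^d}{3\,(12r^3)^r}.$$

The function $F$ need not be convex or monotone, but it may not depend on $n$.

*Proof.* Suppose first that $f(1)\le0$. Let each agent choose between two private resources, of weights $1$ and $\varepsilon<1$. Choosing the heavier ones minimizes $\Phi_F$ and has inefficiency $1/\varepsilon$, which can be arbitrarily large.

Now assume $f(1)>0$. We construct a layered game with $\pi_t=0$ for all $t$.

*Loads.* Set $u_0=r$. Given $u_t\ge1$, choose $u_{t+1}\in\{0,\dots,u_t-1\}$ with $f(u_{t+1}+1)=\mu(u_t)$. Stop at the first $\tau\ge1$ for which
$$f(u_\tau+1)\ge4r^2\mu(u_\tau).\tag{10}$$
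Load $0$ satisfies (10), so $\tau\le r$. If $u_\tau=0$, let $L=\tau$. Otherwise, repeat the load $u_\tau$ through layer $L-1$, for a large $L$, and set $u_L=0$. For every $t\ge1$ we have $f(u_t+1)>0$ and $f(u_t+1)\ge\mu(u_t)\ge0$. Hence $0\le Q_t\le P_t$ and $0\le\gamma_t\le P_t$ for any choice of weights.

*Weights.* Let $w_0=1$ and $\beta=(2r+1)/(2r^2)<1$. Determine the other weights by
$$P_1=3Q_0,\qquad P_{t+1}=3P_t\ \ (1\le t<\tau),\qquad P_{t+1}=\beta P_t\ \ (\tau\le t<L).$$
For $t<\tau$ we have $Q_t\le P_{t+1}/3$, so
$$\sigma_t\ge\tfrac{2r}3P_{t+1}>P_{t+1}\ge\max\{\gamma_t,\gamma_{t+1}\}.$$
For $\tau\le t<L$, condition (10) gives
$$\sigma_t\ge\Big(1+\frac1{2r}-\frac1{4r}\Big)P_t>P_t\ge\max\{\gamma_t,\gamma_{t+1}\}.$$
Lemma 2 therefore supplies wirings in which $s$ is a $\lfloor\delta n\rfloor$-strong equilibrium.

*Costs.* Let $W_t=w_t|R_t|$. Then $C(s)\ge r^{d+1}W_0$ and $C(o)=\sum_{t\ge1}W_t$. We have $w_1=3$. For $1\le t<\tau$, condition (10) fails at $u_t$, so
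$$\frac{w_{t+1}}{w_t}=\frac{3f(u_t+1)}{\mu(u_t)}\le12r^2.$$
It follows that $W_t\le(12r^3)^rW_0$ for $t\le\tau$.

If $u_\tau\ge1$, then from layer $\tau$ to layer $L-1$ each step multiplies $W_t$ by $u_\tau\beta\le(r-1)\beta\le1-\frac1{2r}$. These layers contribute at most $2rW_\tau$ in total. Moreover,
$$W_L=(u_\tau\beta)^{L-\tau}\,W_\tau\,\frac{f(u_\tau+1)}{f(1)}\le W_0$$
once $L$ is large enough. Whether or not $u_\tau=0$, we obtain $C(o)\le3r(12r^3)^rW_0$, and the claim follows. ∎

## Conclusion

For polynomial latencies of degree $d$, bounding the number of shared resources per action by $r$ yields collaborative guarantees that are independent of the population size. Their limit is exactly $2^d$ at width two, and asymptotically $r^d$ at each fixed width as $d$ grows. For fixed $r\ge2$, approaching the limit requires groups of size doubly exponential in $d$, and no fixed per-resource objective changes the base of the exponential.

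Three questions remain open. We have not determined the exact limit for $r\ge3$, or the order of $\mathrm{SPoA}_k(r,d)$ for $k<r^{2r(d+2)}$. Also, our upper bounds cover routing on paths of at most $r$ links, but our examples use general action sets, and we do not know whether networks with such short paths attain them.
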